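\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rx}{R_{\mathrm{exp}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sensing-Limited Control of Noiseless Linear Systems: A Counterexample
and a Short Proof of a Corrected Sufficiency Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sufficiency theorem of Li, Liu, Xiong, Xu and Liu for
noiseless linear systems with nonlinear sensors. That theorem assumes curvature
bounds on the likelihood and the prior, and a bounded condition number for the
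posterior covariance. It asserts that a directed information rate above the
expansion rate then drives the mean-square estimation error to zero. We show by
a scalar example that this is false as stated, and we give a short,
self-contained proof of what is true under the same three assumptions. If the
system matrix has an eigenvalue in the closed unit disc, the error tends to zero
without any information hypothesis. In general, the error tends to zero if and
only if the information density minus the accumulated expansion tends to
infinity in probability. The original rate condition suffices when the trace of
the posterior covariance is non-random, as the original argument tacitly takes
it to be, and more generally when its arithmetic and geometric means differ by a
subexponential factor. The proof uses Bayes' rule, a compactness argument, one
integration by parts and the volume of a random simplex.
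\end{abstract}

\begin{IEEEkeywords}
Directed information, information density, log-concavity, nonlinear filtering,
feedback control.
\end{IEEEkeywords}

\section{Introduction}

An unstable linear plant can be tracked only if information about it arrives as
fast as its dynamics expand volume. Data-rate theorems make this precise for
digital links, where the threshold is the expansion rate $\Rx$, the logarithm of
the product of the unstable eigenvalue moduli \cite{TM,NE}. Over noisy links,
Shannon capacity above this threshold does not in general give moment stability
\cite{SM}.

Li \emph{et al.} \cite{Li} consider the corresponding problem for a prescribed
sensor, with no encoder to design. They prove that a directed information rate
of at least $\Rx$ is necessary for bounded error. Their main result,
\cite[Thm.~3]{Li}, states that under three regularity assumptions a rate above
$\Rx$ makes the mean-square error vanish. Its proof combines an entropy
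recursion, Jordan-block asymptotics for the posterior Hessian, and a reverse
entropy inequality attributed to Bobkov and Madiman \cite{BM}. The extended
version \cite{Li2} allows more general posteriors by adding a non-Gaussianity
rate to the threshold. It assumes a uniform regularity of the posterior
covariance, and an overshoot bound for Lyapunov stability. We have not checked
the sufficiency section of \cite{Li2} and make no claim about its correctness.

One step in \cite{Li} cannot be justified. The posterior covariance is a random
matrix, and the entropy recursion controls only the \emph{expectation} of its
log-determinant. This expectation can tend to $-\infty$ while the covariance
stays large with probability one half. Theorem~\ref{thm:counter} gives such an
example satisfying every hypothesis of \cite[Thm.~3]{Li}. That statement
therefore has no proof at full strength.

This work gives a short proof of a corrected statement,
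Theorem~\ref{thm:main}, under the same three assumptions. It contains
\cite[Thm.~3]{Li}, with the rate hypothesis removed, whenever the system matrix
has an eigenvalue of modulus at most one. It also contains that theorem whenever
the step just described is legitimate. For all system matrices it gives a
necessary and sufficient condition. The entropy recursion is replaced by one
change of variables, the Jordan-block estimates by compactness, and the reverse
entropy inequality by an elementary volume bound, proved in the Appendix.

The idea of accumulating likelihood curvature over blocks is from \cite{Li}.
Replacing mutual information by information density follows Verd\'u and Han
\cite{VH}. The two inequalities of Lemma~\ref{lem:lc} are classical up to the
constant, and are credited there.

\section{System Model}

\subsection{Dynamics and Sensing}

The plant is
\begin{equation}
 x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\quad t\ge0,
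\end{equation}
where $A$ has an eigenvalue of modulus at least one, and $x_0$ has a density and
a finite second moment. A memoryless sensor draws $y_t$ from a density
$p(y_t|x_t)$. A \emph{policy} chooses $u_t$ as a function of
$y^t=(y_0,\dots,y_t)$. Unless stated otherwise, one policy is fixed, and
hypotheses and conclusions both refer to it. We write $\log$ for $\log_2$.

Since there is no process noise, $x_t=A^tx_0+d_t$, where $d_t$ is a function of
$y^{t-1}$. Let $\hat x_t$ be the conditional mean of $x_t$ given $y^t$, and put
\begin{gather*}
 P_t=\Cov(x_0|y^t),\qquad \Sigma_t=\Cov(x_t|y^t)=A^tP_t(A^t)^\top,\\
 m_t=\E\Tr\Sigma_t=\E\|\hat x_t-x_t\|^2 .
\end{gather*}
Thus $m_t$ is the least mean-square error of any estimator based on $y^t$.
Comparison with the estimators $\E[x_0|y_0]$ of $x_0$ and $A\hat x_t+Bu_t$ of
$x_{t+1}$ gives
\begin{equation}\label{eq:pred}
 \E\Tr P_t\le m_0,\qquad m_{t+1}\le\|A\|^2m_t .
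\end{equation}

\subsection{Canonical Decomposition}

Choose $T$ so that $TAT^{-1}=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries
the eigenvalues of modulus at least one and $A_s$ carries the others. Let
$z_t\in\R^{n_u}$ be the first block of $Tx_t$; it is denoted $z_t^u$ in
\cite{Li}. The expansion rate is $\Rx=\log|\det A_u|$.

\subsection{Definitions of Stabilizability and Observability}

\begin{definition}
The system is \emph{mean-square observable} if the error $e_t$ of some estimator
satisfies $\limsup_t\E\|e_t\|^2<\infty$. It is \emph{asymptotically mean-square
observable} if some estimator has both of the following properties.
\begin{enumerate}
\item Stability: for each $\epsilon>0$ there is $\delta>0$ such that
$\E\|e_0\|^2\le\delta$ implies $\sup_t\E\|e_t\|^2\le\epsilon$.
\item Attractivity: $\E\|e_t\|^2\to0$.
\end{enumerate}
\end{definition}

\begin{definition}
\emph{Mean-square stabilizability} and its asymptotic version are defined in the
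same way, with $x_t$ in place of $e_t$ and a policy in place of an estimator.
\end{definition}

\begin{remark}\label{rem:stab}
The law of $x_0$ is part of the model, and $\delta$ may depend on it. This is
the form of stability that the boundedness argument in \cite{Li} provides, and
it follows from attractivity. Indeed, $m_0>0$ because the posterior has a
density, so $m_t\to0$ implies $C_0:=\sup_tm_t/m_0<\infty$. Every initial
estimate has $\E\|e_0\|^2\ge m_0$. Using $\hat x_t$ for $t\ge1$, we may take
$\delta=\epsilon/C_0$. Hence asymptotic mean-square observability is equivalent
to $m_t\to0$. Uniformity in the law of $x_0$ is discussed in
Remark~\ref{rem:uniform}.
\end{remark}

\section{Necessary Conditions}

The directed information of \cite{Li} and the associated information density are
\[
 I_t=\sum_{k=0}^tI(z_k;y_k|y^{k-1}),\qquad
 i_t=\log\frac{p(z_0|y^t)}{p(z_0)} .
\]
Given $y^{k-1}$, the vector $z_k$ is an invertible affine function of $z_0$,
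with linear part $A_u^k$. The chain rule therefore gives
$I_t=I(z_0;y^t)=\E\,i_t$. If $f_t$ is the density of $z_t$ given $y^t$, the same
change of variables gives
\begin{equation}\label{eq:bayes}
 f_t(z_t)=p(z_0)\,2^{\,i_t-t\Rx}.
\end{equation}

Part 1 of the next theorem is \cite[Thms.~1 and 2]{Li}. Part 2 is the converse
to our sufficient condition. Neither needs a regularity assumption.

\begin{theorem}[Necessity]\label{thm:nec}
\begin{enumerate}
\item If the system is mean-square observable, in particular if
$\limsup_t\E\|x_t\|^2<\infty$, then $\liminf_tI_t/(t+1)\ge\Rx$.
\item If $m_t\to0$, then $i_t-t\Rx\to+\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $a,r>0$. Split according to whether $z_t$ lies within distance $r$ of its
conditional mean. Markov's inequality and the volume of the ball give
\begin{equation}\label{eq:ball}
 \Prob\{f_t(z_t)\le a\}\le\|T\|^2m_t/r^2+a(2r)^{n_u}.
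\end{equation}
If $m_t\to0$, let $t\to\infty$ and then $r\to0$. We find that
$f_t(z_t)\to\infty$ in probability, and \eqref{eq:bayes} gives part 2.

If $m_t$ is bounded, take $r$ large and then $a$ small. By \eqref{eq:bayes} and
\eqref{eq:ball}, for each $\eta\in(0,1)$ there is $b$ with
$\Prob\{i_t\ge t\Rx-b\}\ge1-\eta$ for all large $t$. The negative part of $i_t$
satisfies $\E\,i_t^-\le\E\,2^{-i_t}\le1$. Hence
$I_t\ge(1-\eta)(t\Rx-b)^+-1$, which gives part 1.
\end{IEEEproof}

\section{Sufficient Conditions}

\subsection{Assumptions}

The following are the three assumptions of \cite{Li}.

\begin{assumption}\label{as:lik}
The log-likelihood is $C^2$, and there are $L\ge1$ and $\alpha>0$ such that
\[
 \nabla^2_{z_t}\sum_{k=t-L+1}^{t}\log p(y_k|z_k)\preceq-\alpha I
 \qquad(t\ge L-1).
\]
Here the observations and controls are held fixed, and each $z_k$ is expressed
through $z_t$ by running the dynamics backwards.
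\end{assumption}

\begin{assumption}\label{as:prior}
The density of $z_0$ is positive and $C^2$, and
$\nabla^2\log p(z_0)\preceq\beta I$ on $\R^{n_u}$ for some $\beta>0$.
\end{assumption}

\begin{assumption}\label{as:cond}
There is a constant $\kappa$ such that, almost surely,
$\lambda_{\max}(\Sigma_t)\le\kappa\lambda_{\min}(\Sigma_t)$ for all $t$.
\end{assumption}

\subsection{Theorems}

The information hypothesis of \cite{Li} is
\begin{equation}\label{eq:rate}
 \liminf_{t\to\infty}\frac{I_t}{t+1}>\Rx .
\end{equation}
We measure the randomness of the posterior covariance by
\[
 \Delta_t=\log\E\Tr\Sigma_t-\E\log\Tr\Sigma_t\ \ge0 .
\]

\begin{theorem}[Sufficiency for Asymptotic Observability]\label{thm:main}
Under Assumptions \ref{as:lik}--\ref{as:cond}, the system is asymptotically
mean-square observable in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ has an eigenvalue $\lambda$ with $|\lambda|\le1$;
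\item[(b)] $i_t-t\Rx\to+\infty$ in probability;
\item[(c)] \eqref{eq:rate} holds and $\Delta_t=o(t)$.
\end{enumerate}
Condition (b) is also necessary.
\end{theorem}

\begin{IEEEproof}
Necessity is Theorem~\ref{thm:nec}. By Remark~\ref{rem:stab}, it remains to show
that $m_t\to0$.

\emph{Step 1: stable modes.}
Let $\lambda$ be any eigenvalue of $A$, and let $w\in\mathbb{C}^n$ be a unit
vector with $w^*A=\lambda w^*$. By Assumption~\ref{as:cond},
\begin{equation}\label{eq:eig}
 \Tr\Sigma_t\le n\kappa\,w^*\Sigma_tw\le n\kappa|\lambda|^{2t}\Tr P_t .
\end{equation}
If $|\lambda|<1$, then $m_t\to0$ by \eqref{eq:pred}. So assume that $A$ has no
such eigenvalue. Then $n_u=n$, and we may take $z_t=x_t$, which changes only the
constants $\alpha$ and $\beta$.

\emph{Step 2: curvature.}
Put $t_j=jL-1$. By \eqref{eq:pred} it suffices to prove $m_t\to0$ along the
times $t=t_N$. Let
\[
 Q_j=(A^{t_j})^\top A^{t_j},\qquad
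 \gamma_N=\lambda_{\min}(Q_1+\dots+Q_N).
\]
Lemma~\ref{lem:gram} shows that $\gamma_N\to\infty$. By Bayes' rule,
\[
 p(x_0|y^t)\propto p(x_0)\prod_{k=0}^tp(y_k|A^kx_0+d_k).
\]
Group the product into $N$ blocks of length $L$. Assumptions \ref{as:lik} and
\ref{as:prior} give
\begin{align*}
 -\nabla^2_{x_0}\log p(x_0|y^t)
 &\succeq\alpha(Q_1+\dots+Q_N)-\beta I\\
 &\succeq(\alpha\gamma_{N-1}-\beta)I+\alpha Q_N .
\end{align*}
Take $N$ so large that $\alpha\gamma_{N-1}>\beta$. Since
$\Tr(Q_NP_t)=\Tr\Sigma_t$, Lemma~\ref{lem:lc}(i) yields
\begin{equation}\label{eq:upper}
 (\alpha\gamma_{N-1}-\beta)\Tr P_t+\alpha\Tr\Sigma_t\le n .
\end{equation}
Thus $\Tr P_t\to0$ uniformly, and \eqref{eq:eig} settles case (a).

\emph{Step 3: information.}
The density $f_t$ is an invertible affine image of $p(x_0|y^t)$, so
Lemma~\ref{lem:lc}(ii) applies to it. Assumption~\ref{as:cond}, the bound
$\max f_t\ge f_t(x_t)$ and \eqref{eq:bayes} give
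\begin{align}
 \Tr\Sigma_t&\le n\kappa(\det\Sigma_t)^{1/n}\notag\\
 &\le32n^2\kappa\,\bigl(p(x_0)\,2^{\,i_t-t\Rx}\bigr)^{-2/n}.\label{eq:key}
\end{align}
In case (b), the right side tends to zero in probability. Since
$\Tr\Sigma_t\le n/\alpha$ by \eqref{eq:upper}, bounded convergence gives
$m_t\to0$. In case (c), take logarithms and then expectations in
\eqref{eq:key}:
\[
 \log m_t\le\Delta_t+\log(32n^2\kappa)
 +\tfrac2n\bigl(h(x_0)+t\Rx-I_t\bigr).
\]
The differential entropy satisfies $h(x_0)<\infty$ because $x_0$ has a finite
second moment. The right side therefore tends to $-\infty$.
\end{IEEEproof}

\begin{remark}
The proof in \cite{Li} uses the identity $\E\|e_t\|^2=\Tr\Sigma_t$, which says
that $\Delta_t=0$. Case (c) covers this. It also covers the case in which
$\Tr\Sigma_t$ stays within a constant factor of a deterministic sequence.
Condition \eqref{eq:rate} suffices as well when $i_t/I_t\to1$ in probability,
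since (b) then holds.
\end{remark}

\begin{remark}
Assumption~\ref{as:cond} concerns the full covariance, as stated in \cite{Li}.
One may instead impose it only on $\Cov(z_t|y^t)$, provided the sensor depends
on $x_t$ only through $z_t$. Theorem~\ref{thm:main} then applies to the
subsystem $z_t$, and open-loop prediction estimates the stable block with
vanishing error.
\end{remark}

\begin{theorem}[Sufficiency for Asymptotic Stabilizability]\label{thm:stab}
Let $F=A+BK$ have spectral radius less than one. Suppose that Assumptions
\ref{as:lik}--\ref{as:cond} and one of (a)--(c) hold under the policy
$u_t=K\hat x_t$. Then this policy is asymptotically mean-square stabilizing.
\end{theorem}

\begin{IEEEproof}
We have $x_{t+1}=Fx_t+BK(\hat x_t-x_t)$. By Minkowski's inequality,
\[
 \sqrt{\E\|x_t\|^2}\le\|F^t\|\sqrt{\E\|x_0\|^2}
 +\sum_{k<t}\|F^{t-1-k}BK\|\sqrt{m_k}.
\]
The norms $\|F^k\|$ are summable and $m_k\to0$, which gives attractivity. The
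bound $m_k\le C_0m_0\le C_0\E\|x_0\|^2$ gives stability.
\end{IEEEproof}

\subsection{The Rate Condition Alone Is Not Sufficient}

Let $n=1$, $A=2$ and $x_0\sim\mathcal N(0,1)$, so that $\Rx=1$. The sensor
returns $y_t=(v_t,w_t)$, where
\begin{equation}\label{eq:sensor}
 v_t=x_t+\xi_t,\qquad w_t=g(v_t)\,x_t+\zeta_t .
\end{equation}
Here $g(v)=\ln(1+e^v)$, and the $\xi_t,\zeta_t$ are independent standard normal
variables, independent of $x_0$. The first reading sets the gain of the second,
and this gain is large only for large positive states.

\begin{theorem}[Counterexample]\label{thm:counter}
This system satisfies Assumptions \ref{as:lik}--\ref{as:cond} under every
policy.
\begin{enumerate}
\item If $Bu_t\equiv0$, then every $I_t$ is finite and
$\liminf_tI_t/(t+1)\ge3/2$, but $m_t\to3/8$.
\item If $B=1$, no policy achieves $\E x_t^2\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
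We have
\[
 \ln p(v,w|x)=-\ln2\pi-\tfrac12(v-x)^2-\tfrac12\bigl(w-g(v)x\bigr)^2 .
\]
Its second derivative in $x$ is $-1-g(v)^2\le-1$, so Assumption~\ref{as:lik}
holds with $L=1$. Assumption~\ref{as:prior} is clear, and
Assumption~\ref{as:cond} holds with $\kappa=1$.

The log-likelihood is quadratic in $x$, so the posterior is Gaussian; this is a
conditionally Gaussian filter \cite{LS}. Its precision $J_t=1/\Sigma_t$
satisfies
\begin{equation}\label{eq:J}
 J_t=\tfrac14J_{t-1}+1+g(v_t)^2,\qquad J_{-1}:=4 .
\end{equation}
Since $P_t=4^{-t}/J_t$, it follows that
\[
 I_t=t+\tfrac12\E\log J_t,\qquad m_t=\E[1/J_t].
\]
Also $0<g(v)\le1+|v|$, so
\begin{equation}\label{eq:gain}
 \E[1+g(v_t)^2]\le5+2\,\E x_t^2 .
\end{equation}

\emph{Part 1.}
Here $x_t=2^tx_0$. By \eqref{eq:J} and \eqref{eq:gain}, $\E J_t$ is finite, and
hence so is $I_t$. Moreover $2^{-t}v_t\to x_0$ almost surely.

On $\{x_0<0\}$ we have $g(v_t)\to0$, so $J_t\to4/3$. On $\{x_0>0\}$ we have
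$J_t\ge v_t^2$ eventually, so $\liminf_tt^{-1}\log J_t\ge2$. Each event has
probability $1/2$, and $J_t\ge1$ always. Fatou's lemma gives
$\liminf_tI_t/t\ge3/2$, and bounded convergence gives $m_t\to3/8$.

\emph{Part 2.}
Suppose that $\E x_t^2\le1$ for all $t\ge s$. By \eqref{eq:J},
\[
 J_t=4^{s-t}J_s+\sum_{k=s+1}^t4^{k-t}\bigl(1+g(v_k)^2\bigr).
\]
The first term tends to zero almost surely. By \eqref{eq:gain}, the sum has mean
at most $28/3$. Markov's inequality gives $\Prob\{J_t\le21\}\ge1/2$ for large
$t$, and then $\E x_t^2\ge m_t\ge1/42$.
\end{IEEEproof}

With $B=0$, part 1 refutes \cite[Thm.~3]{Li} whichever policy is used. With
$B=1$, the pair $(A,B)$ is stabilizable and \eqref{eq:rate} holds for
$u_t\equiv0$. Part 2 therefore refutes the stabilization result
\cite[Thm.~4]{Li}, if its hypotheses are required to hold only under some
policy.

\begin{remark}\label{rem:uniform}
In case (a), \eqref{eq:pred} and \eqref{eq:eig} give $m_t\le n\kappa m_0$.
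Stability then holds with $\delta=\epsilon/(n\kappa)$, uniformly over all priors
for which the assumptions hold with the same $\kappa$.

In case (b) this uniformity can fail. Take $g(v)=v$ in \eqref{eq:sensor},
$u_t\equiv0$ and $x_0\sim\mathcal N(0,4^{-s})$. The assumptions hold with
constants independent of $s$. Since $J_t\to\infty$ almost surely, $m_t\to0$ and
(b) holds. However, \eqref{eq:J} with $J_{-1}=4^{s+1}$ gives
$\E J_s\le1+8/3+16/15<5$. Thus $m_s\ge1/\E J_s>1/5$, although $m_0\le4^{-s}$.
\end{remark}

\section{Conclusion}

Under the assumptions of \cite{Li}, the mean-square error vanishes exactly when
the information density outgrows the accumulated expansion in probability. This
is automatic unless every eigenvalue of $A$ lies outside the closed unit disc.
In that remaining case the average rate condition \eqref{eq:rate} can fail to
imply convergence, but it does imply it when $\Delta_t=o(t)$.

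We have not decided one reading of \cite[Thm.~4]{Li}, in which all eigenvalues
lie outside the disc and \eqref{eq:rate} is assumed under the
certainty-equivalent policy itself, without (b) or (c). The argument in
\cite{Li} does not settle it either, since it relies on \cite[Thm.~3]{Li}.

\appendices
\section{Technical Lemmas}

\begin{lemma}\label{lem:gram}
If $A$ has no eigenvalue of modulus less than one, then $\gamma_N\to\infty$.
\end{lemma}

\begin{IEEEproof}
The sequence $\gamma_N$ is nondecreasing. Suppose that it is bounded by $c$.
Then the sets
\[
 \Bigl\{v:\ \|v\|=1,\ \sum_{j\le N}\|A^{t_j}v\|^2\le c\Bigr\}
\]
are nonempty, compact and nested, so they share a point $v$. We get
$A^{t_j}v\to0$, and hence $A^tv\to0$ because $t_{j+1}-t_j=L$. The vectors with
this property thus form a nonzero invariant subspace on which the powers of $A$
tend to zero. Any eigenvalue of $A$ on this subspace has modulus less than one,
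a contradiction.
\end{IEEEproof}

Part (i) of the next lemma is a standard bound for strongly log-concave laws;
see, e.g., \cite{DM}. Part (ii) is the classical fact that isotropic constants
are bounded in each fixed dimension; see, e.g., \cite{LV}. Random simplices are
a standard tool for such bounds, going back to Blaschke; see \cite{MP}.

\begin{lemma}\label{lem:lc}
Let $f=e^{-U}$ be a probability density on $\R^n$ with covariance $\Sigma$.
Suppose that $U$ is $C^2$ and $\nabla^2U\succeq G$ for a constant matrix
$G\succ0$. Then
\begin{enumerate}
\item[(i)] $\Tr(G\Sigma)\le n$;
\item[(ii)] $(\det\Sigma)^{1/n}\le32n\,(\max f)^{-2/n}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Translate so that $f$ attains its maximum $M$ at $0$. Let $X$ have density $f$,
and put $S=\E[XX^\top]$. Since $S\succeq\Sigma$, it suffices to prove both
bounds for $S$.

(i) As $\nabla U(0)=0$, we have $x^\top\nabla U(x)\ge x^\top Gx$. The field
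$xf(x)$ has divergence $(n-x^\top\nabla U)f$ and nonnegative flux out of each
ball centered at $0$. The integral of $(x^\top Gx)f(x)$ over such a ball is
therefore at most $n$. Let the radius tend to infinity.

(ii) Let $X_1,\dots,X_n$ be independent copies of $X$, and put
$D=\det[X_1,\dots,X_n]$. Expanding both determinants in $D^2$ gives
$\E D^2=n!\det S$.

The simplex with vertices $0,X_1/4,\dots,X_n/4$ has volume $|D|/(4^nn!)$. By
log-concavity, $f\ge M^{3/4}\min_if(X_i)^{1/4}$ at its vertices, and hence
throughout it. The integral of $f$ over the simplex is at most one, so
\[
 D^2\le16^n(n!)^2M^{-3/2}\sum_{i=1}^nf(X_i)^{-1/2}.
\]
Log-concavity also gives $\sqrt{Mf(x)}\le f(x/2)$. Therefore
\[
 \E f(X)^{-1/2}=\int\sqrt f\le2^nM^{-1/2}.
\]
Taking expectations in the bound for $D^2$, we obtain
\[
 \det S\le32^n\,n\cdot n!\,M^{-2}\le(32n)^nM^{-2},
\]
as required.
\end{IEEEproof}

\end{document}
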